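# The Price of Limited Preview for Minimum-Time Waypoint Missions on Nonlinear Systems That Can Hover

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many phases of a multi-phase reach-avoid problem a controller must know in advance. We consider minimum-time missions through $N$ points of the output space, with consecutive points distinct. The plant is nonlinear, is given in normal form with relative degrees $m_1\ge\dots\ge m_d$, and has bounded disturbances and a compact safe set. We assume that it can hover at every admissible waypoint and move between any two in bounded time. A controller with preview $k$ sees only the next $k$ waypoints. It is compared with an optimal controller that knows the whole mission. For every fixed $k$ we prove that the best achievable worst-case ratio is $\Theta(N^{1-1/\lambda})$, where the integer $\lambda$ is given explicitly by $k$ and the relative degrees. Suppose that at least two relative degrees exceed one. If those exceeding one differ by at most one, then a bounded ratio is achievable exactly when $k\ge m_1$. Otherwise no finite preview achieves it. For fully actuated mechanical systems in this class with at least two degrees of freedom, two phases are necessary and sufficient.

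## I. Introduction

Autonomous machines are often required to visit several targets in succession while avoiding obstacles. Symbolic Optimal Control [2] synthesizes controllers with worst-case cost guarantees for a single target. Weber and Knoll [1] showed that treating two targets separately can be far from optimal. They proved that the optimum is recovered when the value function of the second phase serves as the terminal cost of the first. A backward recursion of this kind is also known for sequential reach-avoid differential games [3].

Such a recursion starts at the last target, so the whole mission must be known before the plant moves. In practice the number of coupled phases is often limited. The controllers in [4], [5] optimize over the next two targets, without a bound on the loss. Time-optimal waypoint planners [6], [7] rely on numerical optimization. Stopping at each waypoint [8] needs only the next target, but can be very slow. Bounds relative to a fully informed controller are known in online optimization and control [9], [10], where requests arrive at prescribed time steps. In a reach-avoid mission the controller also has to choose *when* each target is visited.

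For a concrete example, take a point mass in the plane with bounded acceleration, and $N$ equally spaced waypoints on a unit segment. Stopping at each takes time of order $\sqrt N$, while flying through takes bounded time. A controller that sees only the next waypoint can simply accelerate here. But if the waypoints come in close pairs with slightly varying directions, it arrives at each pair with the wrong heading. We show that it cannot avoid losing a factor of order $\sqrt N$. We also show that a controller seeing two waypoints loses only a constant factor, on every mission.

In this paper we determine the order of the loss for every fixed preview. The result concerns minimum time, point waypoints, and plants in normal form that satisfy the hovering and transfer assumptions of Section II-B. The exponent depends only on the preview and on the relative degrees of the outputs. It does not depend on the nonlinearities, the internal dynamics, the obstacles or the disturbances.

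The dependence on the relative degrees is not monotone. For two outputs with relative degrees $(4,4)$ or $(4,3)$, four waypoints give a bounded ratio and three do not. For $(4,2)$, a bounded ratio requires a preview of a fixed fraction of the entire mission.

Three known tools enter the proof: sliding-mode tracking [14], local interpolation at *given* times in the manner of Favard and de Boor [11], [12], and the bounded variation of roots of smooth functions [13]. We include short proofs of the versions needed. To our knowledge, the new elements are a rule that chooses the visiting times online, the analysis of its restarts, and the matching lower bounds.

Section II contains the definitions and the three tools. The main result is stated and proved in Section III. Section IV gives examples, and Section V discusses limitations and open problems.

## II. Preliminaries

### A. Basic notation

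The maximum norm is denoted by $|\cdot|$. A function is *of class $W^j$* if it has $j-1$ continuous derivatives and the last of them is Lipschitz. Bounds on its $j$th derivative are understood almost everywhere. The divided difference of $z$ at nodes $s_0<\dots<s_j$ is written $[s_0,\dots,s_j]z$. For $z$ of class $W^j$, $j\ge1$,

$$j!\,[s_0,\dots,s_j]z=\int z^{(j)}(s)\,b(s)\,ds, \tag{1}$$

where $b$ is a probability density on $[s_0,s_j]$ that depends only on the nodes.

Fix integers $m=m_1\ge\dots\ge m_d\ge1$, and put $m_2=1$ if $d=1$. A *curve* is a map $\gamma$ from an interval to $\mathbb R^d$ whose component $\gamma_i$ is of class $W^{m_i}$. Its *jet* at a given time consists of the values $\gamma_i^{(j)}$, $0\le j<m_i$. It is *at rest* if those with $j\ge1$ vanish. Its *effort* is $\max_i\sup|\gamma_i^{(m_i)}|$. We put

$$\Delta_\sigma y=(\sigma^{m_i}y_i)_i,\qquad \|y\|=\max_i|y_i|^{1/m_i}.$$

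Diameters refer to the metric $\|y-y'\|$. The curves $\gamma$ and $t\mapsto\Delta_\sigma\gamma(t/\sigma)$ have the same effort.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on the mission.

By Hermite interpolation, two jets with entries bounded by $A$ can be joined in unit time with effort at most $CA$. By scaling, there is a curve from rest at $p$ to rest at $p'$ with duration $\|p-p'\|$ and effort at most $C$. We call it a *hop*.

If $\gamma$ starts at rest and has effort at most $1$ on $[0,T]$, then $\int_0^T|\gamma_i'|\le T^{m_i}$. For at most $N$ non-overlapping intervals $I\subseteq[0,T]$, Hölder's inequality gives

$$\sum_I\Big(\int_I|\gamma_i'|\Big)^{1/m_i}\le N^{1-1/m_i}\,T. \tag{2}$$

### B. System, controller and closed loop

The state $\xi$ consists of the jet of an output $y\in\mathbb R^d$ and possibly an internal state $\eta$. The plant is in normal form [15]:

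$$y_i^{(m_i)}=f_i(\xi,u)+w_i\quad(1\le i\le d),\qquad \dot\eta=f_0(\xi,u)+w_0. \tag{3}$$

The maps $f_i$ are continuous, and $u$ ranges over a compact set $U$. The disturbance ranges over a compact set, with $|w_i|\le\omega$ for $i\ge1$. The state must remain in a compact *safe set* $K$, whose complement is the obstacle set. We fix a bound $M\ge1$ for $|\dot\xi|$ on $K$.

A *controller* is a causal feedback law whose closed loop has trajectories. It may be discontinuous, in which case trajectories are understood in the sense of Krasovskii and solve the convexification of (3); see [16].

Waypoints are taken from a set $P\subseteq\mathbb R^d$ with non-empty interior. For each $p\in P$ we are given a non-empty set $E_p$ of *parked* states, in which the output is at rest at $p$. The following assumptions hold throughout.

**(A1) Hovering.** There are $\delta>0$ and $\beta>\omega$ such that every state $\xi$ within distance $\delta$ of a parked state lies in $K$ and satisfies $(f_1,\dots,f_d)(\xi,U)\supseteq[-\beta,\beta]^d$.

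**(A2) Transfer.** There is $T_1<\infty$ with the following property. Let $p,p'\in P$, let the output be at rest at $p$, and let the state be within $\delta$ of a parked state. Then some controller steers the plant into $E_{p'}$ within time $T_1$, inside $K$, for all disturbances.

### C. Optimal control problem

A *mission* $\pi$ with $N\ge1$ phases consists of waypoints $p_0,\dots,p_N\in P$ with $p_n\ne p_{n-1}$, and an initial state in $E_{p_0}$. The waypoint $p_0$ is reached at time $0$. The waypoint $p_n$ is *reached* at the first time, after $p_{n-1}$ was reached, at which $y=p_n$.

The cost of a trajectory is the time at which $p_N$ is reached. It is infinite if this never happens or if the state leaves $K$ earlier. This is a quantitative $N$-phase reach-avoid problem with target sets $\{\xi\mid y=p_n\}$.

The *closed-loop performance* $L(\pi,\mu)$ of a controller $\mu$ is the supremum of the cost over its closed-loop trajectories. The *value* is $V(\pi)=\inf_\mu L(\pi,\mu)$, where $\mu$ may depend on the whole mission. It is positive, and it is finite by (A2).

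### D. Three tools

Put $\alpha=(\beta-\omega)/2$ and $T_0=\delta/(3M)$.

**Lemma II.1 (Tracking).** *Let $r$ be a curve of duration at most $2T_0$ and effort at most $\alpha$ that starts at rest at $p\in P$. From any state in $E_p$, a feedback using only the current state and the current jet of $r$ enforces $y=r$ for all disturbances. The state stays within $\delta$ of its initial value.*

*Proof.* Let $e_i=y_i^{(m_i-1)}-r_i^{(m_i-1)}$ and choose $u$ with $f_i(\xi,u)=-\beta\operatorname{sgn}e_i$ for all $i\ge1$. This is possible by (A1), since the state moves by at most $2MT_0<\delta$. Where $e_i\ne0$ we have $\frac{d}{dt}|e_i|\le-\beta+\omega+\alpha<0$. Hence $e_i\equiv0$. The initial jets agree, so $y=r$. ∎

If there is no internal state and $P$ is compact and connected, then (A2) follows from (A1). Indeed, any two waypoints are then joined by a bounded number of short hops between points of $P$. These can be slowed down and tracked.

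**Lemma II.2 (Local interpolation).** *Let $\ell\ge1$ and $0=s_0<s_1<\dots\le1$. Let real data $z_0,z_1,\dots$ have divided differences of orders $1,\dots,\ell$ on consecutive nodes bounded by $A$. The data with indices up to $n+\ell$ determine an interpolant $r$ of class $W^\ell$ on $[0,s_{n+1}]$ with $|r^{(j)}|\le CA$ for $1\le j\le\ell$. Further data extend $r$ without changing it.*

*Proof.* Let $Q_n$ be the polynomial of degree less than $\ell$ interpolating at $s_n,\dots,s_{n+\ell-1}$, and put $h_n=s_{n+\ell}-s_n$. Fix a smooth $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$r(s)=Q_0(s)+\sum_n\chi\Big(\frac{s-s_n}{h_n}\Big)(Q_{n+1}-Q_n)(s).$$

On $[0,s_{n+1}]$ only the terms with index at most $n$ contribute. Newton's formula gives

$$(Q_{n+1}-Q_n)(s)=h_n\,[s_n,\dots,s_{n+\ell}]z\,\prod_{l=1}^{\ell-1}(s-s_{n+l}).$$

So this difference vanishes at every node where its cutoff is in transition, and the sum telescopes to $r(s_l)=z_l$. The $\ell$th derivative of the $n$th term is supported in $[s_n,s_{n+\ell}]$ and is bounded by $CA$. These intervals have bounded overlap. The lower derivatives at $0$ are those of $Q_0$ and are bounded by $CA$. Integration finishes the proof. ∎

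**Lemma II.3 (Variation of roots).** *Let $g$ be of class $W^n$ on $[0,T]$, with $|g^{(n)}|\le1$ and $g^{(l)}(0)=0$ for $0\le l<n$. Then the total variation of $|g|^{1/n}$ is at most $CT$.*

*Proof.* Fix $t$ with $g(t)\ne0$. Let $\tau=\max_{0\le l<n}|g^{(l)}(t)|^{1/(n-l)}$, so $0<\tau\le T$. The interval $J_t=[0,T]\cap(t-\tau/3,t+\tau/3)$ has length at least $\tau/3$. By Taylor's formula, on $J_t$ each $g^{(l)}$ with $l<n$ differs from $g^{(l)}(t)$ by at most $(e^{1/3}-1)\tau^{n-l}<\tau^{n-l}/2$.

If the maximum is attained at $l=0$, then $|g|^{1/n}$ has derivative bounded by $C$ on $J_t$. Otherwise some $g^{(l)}$ with $l\ge1$ has no zero on $J_t$. By Rolle's theorem, $|g|$ then has at most $2n$ intervals of monotonicity there, and $|g|^{1/n}\le2\tau$. In both cases the variation on $J_t$ is at most $C|J_t|$.

Any finite union of compact intervals in $\{g\ne0\}$ is covered by finitely many $J_t$ with overlap at most two. The variation on it is therefore at most $2CT$. By continuity, these intervals may approach the zeros of $g$, which proves the claim. ∎

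## III. Missions with limited preview

The main result is stated in Section III-A. Section III-B constructs a controller attaining the upper bound, and Section III-C proves the lower bound.

### A. Problem definition and main result

**Definition III.1.** A controller, defined for all missions, has *preview* $k\ge1$ if it knows only $p_0,\dots,p_{n+k}$ until $p_{n+1}$ is reached. Thus two missions that share their initial state and $p_0,\dots,p_{n+k}$ have the same closed-loop trajectories up to that time. The *price of preview $k$* is

$$R_k(N)=\inf_\mu\,\sup_\pi\,\frac{L(\pi,\mu)}{V(\pi)},$$

where $\mu$ has preview $k$ and $\pi$ has at most $N$ phases.

Define

$$\lambda_k=\begin{cases}m_1,&k<m_2,\\ m_2,&m_2\le k<m_1,\\ \max\big(\{1\}\cup\{m_i\mid m_i\le m_1-2\}\big),&k\ge m_1.\end{cases}$$

**Theorem III.2.** *For every plant (3) satisfying (A1) and (A2) there are $c,C>0$ such that, for all $k,N\ge1$,*

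$$c\,(N/k)^{1-1/\lambda_k}\le R_k(N)\le C\,N^{1-1/\lambda_k}.$$

Inspecting when $\lambda_k=1$ gives the following classification.

**Corollary III.3.** *Under the same assumptions, exactly one of the following holds.*

1. *$m_2=1$. Then $R_1$ is bounded.*
2. *$m_2\ge2$ and all $m_i$ lie in $\{1,m-1,m\}$. Then $R_k$ is bounded if and only if $k\ge m$.*
3. *$2\le m_i\le m-2$ for some $i$. Then $R_k(N)\ge c\sqrt{N/k}$ for all $k$ and $N$.*

### B. Structure of the controller

Since $\lambda_k=\lambda_m$ for $k\ge m$, we assume $k\le m$ in this subsection. Call output $i$ *leading* if $m_i>\lambda_k$. The definition of $\lambda_k$ gives three facts:

- A leading output has $m_i\ge\max\{2,m-1\}$.
- If no output is leading, then $\lambda_k=m$.
- If some output is leading and $m_i>k$, then $i=1$, and this is the only leading output.

The controller uses a leading output as a clock. It assigns visiting times to the waypoints and interpolates them. When this fails, it returns to rest and starts again.

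Put $B=4^m$. A curve $\Gamma$ is *regular* if $|\Gamma'|\le1$, if $|\Gamma_i^{(j)}|\le B$ for $1\le j\le m_i$, and if some leading output satisfies $|\Gamma_i'|\ge1/2$ throughout. The first proposition assigns times to points on a regular curve without knowing its parametrization.

**Proposition III.4.** *Suppose that some output is leading. There are $A,\varepsilon>0$, depending only on $m$, and a rule with the following properties. The rule reads points $q_0,q_1,\dots$ with $q_n\ne q_{n-1}$ and sets $s_0=0$. On reading $q_n$ it either assigns a time $s_n$, or refuses $q_n$ and halts.*

*(a) Every assigned time satisfies $s_{n-1}<s_n\le1$ and*

$$\big|[s_{n-j},\dots,s_n]\,q_{\cdot,i}\big|\le A\qquad\text{for all }i\text{ and }1\le j\le\min\{n,m_i\}. \tag{4}$$

*(b) If $q_l=\Gamma(t_l)$ for a regular curve $\Gamma$ and $0=t_0<\dots<t_n\le\varepsilon$, then none of $q_1,\dots,q_n$ is refused.*

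*(c) If output $1$ is the only leading output, then $q_{n,1}=q_{0,1}\pm s_n$ with a fixed sign.*

The second proposition turns this rule into a reference for arbitrary waypoints.

**Proposition III.5.** *There is a generator with preview $k$ that maps any finite list of points, with consecutive points distinct, to a curve through them with effort at most $C$. The curve consists of rest-to-rest manoeuvres between points of the list. Each lasts at most three times the diameter of the list.*

*Suppose that a curve $\gamma$ on $[0,T]$ starts at rest, has effort at most $1$, and visits $p_0,\dots,p_N$ in order. Split these points into consecutive blocks and run the generator on each block. Then the total duration is at most*

$$C\Big(N^{1-1/\lambda_k}\,T+\sum_{\text{blocks}}\operatorname{diam}(\text{block})\Big).$$

*The constants depend only on $m$ and $d$.*

*Proof of Proposition III.4.* **The rule.** Among the leading outputs, let $i_*$ maximize $|q_{1,i}-q_{0,i}|$. Put $x_n=\pm(q_{n,i_*}-q_{0,i_*})$, with the sign fixed so that $x_1\ge0$. Call a candidate for $s_n$ *$A'$-admissible* if it satisfies (a) with $A'$ in place of $A$. We use constants $A_1\le A$ chosen below.

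- If $m_{i_*}=m$ or $n<m$, assign $s_n=x_n$ if this is $A$-admissible. Otherwise refuse.
- In the remaining case, refuse if $x_n\le x_{n-1}$. Otherwise let $S$ be the polynomial of degree at most $m-2$ with $S(x_l)=s_l$ for $n-m+1\le l\le n-1$, and put $s^\circ=S(x_n)$. If $s^\circ$ is $A$-admissible, assign it. If not, assign an $A_1$-admissible number closest to $s^\circ$, and refuse if there is none.

The $A_1$-admissible numbers form a compact set, because (4) with $j=1$ keeps them away from $s_{n-1}$. So the rule is well defined. Properties (a) and (c) hold by construction.

To prove (b), let $X=\pm(\Gamma_{i_*}-\Gamma_{i_*}(0))$, so that $x_l=X(t_l)$. The choice of $i_*$ gives $x_1\ge t_1/2$. As $|X''|\le B$, we have $1/4\le X'\le1$ for $\varepsilon\le1/(4B)$. Hence the derivatives of $\Gamma_i\circ X^{-1}$ of orders $1,\dots,\min\{m_i,m_{i_*}\}$ are bounded in terms of $m$. By (1), the first branch never refuses if $A$ is large enough.

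It remains to treat $m_{i_*}=m-1\ge2$ and $n\ge m$. Write

$$D_l^j=[t_{l-j},\dots,t_l]s,\qquad D_l=D_l^{m-1}.$$

The rule cannot observe these numbers. We show by induction that it never refuses and that $|D_l|\le G$, for a constant $G\ge B$ fixed in Step 2. The bound holds for $l=m-1$, since the first times are values of $X$. The number $D_n$ is an increasing affine function of the candidate $s_n$, so we identify a candidate with its value $D=D_n$.

**Step 1: lower differences.** Consider any candidate with $|D|\le3G$. We have

$$D_l^j-D_{l-1}^j=(t_l-t_{l-j-1})D_l^{j+1},\qquad\sum_l(t_l-t_{l-j-1})\le m\varepsilon.$$

If $\varepsilon$ is small in terms of $m$ and $G$, descending induction on $j$ gives $|D_l^j-D_j^j|\le1/16$ for $1\le j\le m-2$. Since $D_j^j$ is a divided difference of $X$,

$$|D_l^j|\le B+1\quad(1\le j\le m-2),\qquad \tfrac3{16}\le D_l^1\le\tfrac{17}{16}. \tag{5}$$

In particular, $s_{n-1}<s_n\le1$.

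**Step 2: the default candidate.** Let $\psi$ be the polynomial of degree at most $m-2$ through $(t_l,s_l)$, $n-m+1\le l\le n-1$. By (5), its derivatives on $[0,1]$ are bounded in terms of $m$ alone. The polynomial $S$ interpolates $\psi\circ X^{-1}$, so (1) bounds its derivatives in terms of $m$ as well. The candidate $s^\circ$ corresponds to

$$D^\circ=[t_{n-m+1},\dots,t_n](S\circ X).$$

Thus $|D^\circ|\le G_0$, where $G_0$ depends only on $m$ and not on $G$. We fix $G=\max\{G_0,B\}$, and choose $\varepsilon$ afterwards.

**Step 3: admissibility.** Let $|D|\le3G$ and $h=t_n-t_{n-m}$. Let $\varphi$ be the polynomial of degree at most $m$ through $(t_l,s_l)$, $n-m\le l\le n$. Then

$$\varphi^{(m)}=m!\,(D-D_{n-1})/h.$$

For $j\le m-1$, the derivative $\varphi^{(j)}$ takes the value $j!D_n^j$ somewhere in $[t_{n-m},t_n]$. On that interval we therefore have $|\varphi^{(m-1)}|\le9\,m!\,G$. For small $\varepsilon$, (5) then bounds all lower derivatives and gives $1/8\le\varphi'\le2$. Applying (1) to $\Gamma_i\circ\varphi^{-1}$ bounds every difference of order $j<m$ in (4) by a constant.

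Let $Z$ collect the components of $\Gamma$ with $m_i=m$, and let $F(D)$ be the norm of their differences of order $m$ in (4). The chain rule gives

$$(Z\circ\varphi^{-1})^{(m)}\circ\varphi=-\frac{Z'\,\varphi^{(m)}}{(\varphi')^{m+1}}+O(1).$$

Here $Z'=Z'(t_n)+O(h)$ and $h\varphi^{(m)}=O(1)$. Put $e(D)=|D-D_{n-1}|\,|Z'(t_n)|/h$. By (1), there is $A_1$ depending only on $m$ such that

$$2^{-m-1}e(D)-A_1\le F(D)\le8^{m+1}e(D)+A_1. \tag{6}$$

We enlarge $A_1$ so that it also bounds the differences of lower order and those in the first branch. We set $A=(2\cdot16^{m+1}+1)A_1$.

**Step 4: the induction step.** The candidate $D=D_{n-1}$ has $e(D)=0$, so it is $A_1$-admissible. Hence the rule does not refuse. If it assigns $s^\circ$, Step 2 gives $|D_n|\le G$.

Otherwise its choice satisfies $|D_n-D^\circ|\le|D_{n-1}-D^\circ|$, so $|D_n|\le3G$ and (6) applies. Suppose that $D^\circ$ lies between $D_{n-1}$ and $D_n$. Then

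$$e(D^\circ)\le e(D_n)\le2^{m+2}A_1,$$

and (6) shows that $s^\circ$ is $A$-admissible, a contradiction. So $D_n$ lies between $D^\circ$ and $D_{n-1}$, and $|D_n|\le G$. ∎

*Proof of Proposition III.5.* If no output is leading, the generator hops from each point to the next. The bound then follows from (2). So assume that some output is leading.

**Flights.** A *flight at scale $\sigma$* starts at rest at the current point $p$. Transform this point and the following ones by $y\mapsto\Delta_\sigma^{-1}(y-p)$ into $q_0,q_1,\dots$, and apply Proposition III.4. A point beyond the end of the list counts as refused.

If one of $q_1,\dots,q_k$ is refused, the flight is empty. Otherwise interpolate each output with $m_i\le k$ by Lemma II.2 with $\ell=m_i$. An output with $m_i>k$ is interpolated by a linear function, by property (c). The flight has three parts:

1. Move in unit time from rest to the initial jet of the interpolant.
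2. Follow the interpolant. On arrival at $q_n$, continue only if $q_{n+k}$ is assigned a time.
3. When $q_{n+k}$ is refused, return to rest at $q_n$ in unit time.

All jets involved are bounded by a constant. After scaling back, the flight lasts at most $3\sigma$ and has effort at most $C$.

**The generator.** Put $H=\lceil2^{m+1}/\varepsilon\rceil$. The generator runs the following procedure until it is at rest at the last point.

> 1. Begin a *streak* at the current point and hop to the next point.
> 2. Let $\sigma$ be the diameter of the points of the streak so far.
> 3. Repeat $H$ times: perform a flight at scale $\sigma$, then hop to each of the next $k$ points.
> 4. If the diameter of the streak is now at least $2\sigma$, go to line 2. Otherwise go to line 1.

This procedure has preview $k$. Within a streak, $\sigma$ at least doubles at each return to line 2. So the duration of a streak is at most $C$ times its final diameter. In particular, the last streak of a block costs at most $C\operatorname{diam}(\text{block})$.

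**The other streaks.** Consider any other streak, and let $\sigma$ be its last scale. Its diameter lies in $[\sigma,2\sigma)$. Let $I$ be the time interval in which $\gamma$ travels from its first point to its last. We claim that one of the following holds:

- (i) $|I|>\sigma/2$.
- (ii) For some $i$ and $1\le l<m_i$, we have $\max_I|\gamma_i^{(l)}|>\max\{\sigma^{m_i-l},\,2\min_I|\gamma_i^{(l)}|\}$.
- (iii) For some non-leading $i$, we have $(\int_I|\gamma_i'|)^{1/m_i}\ge\sigma/2$.

Suppose that all three fail, and rescale so that $\sigma=1$. Put $M_{i,l}=\sup_I|\gamma_i^{(l)}|$ and $v=\max_iM_{i,1}$. Some output varies by at least $1$ on $I$, so $v\ge1/|I|\ge2$. An output attaining $v$ therefore has $m_i\ge2$. Since (ii) fails, its speed is at least $v/2$ throughout $I$. Since (iii) fails, it is leading.

If $M_{i,l+1}>1$, then $l+1<m_i$, and $|\gamma_i^{(l+1)}|\ge M_{i,l+1}/2$ on $I$. Integration gives

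$$M_{i,l+1}\le4M_{i,l}/|I|\le4vM_{i,l}.$$

Hence $M_{i,l}\le4^{l-1}v^l$ for all $i$ and $1\le l\le m_i$. It follows that $\Gamma(t)=\gamma(t/v)$ is regular on $vI$.

Each of the last $H$ flights, together with its $k$ hops, ends at or beyond a refused point. That point belongs to the list, because the streak is not the last of its block. By property (b), each such step advances the parameter of $\Gamma$ by more than $\varepsilon$. The fast leading output is monotone, so it changes by more than $H\varepsilon/2\ge2^m$. The streak then has diameter at least $2$, a contradiction. This proves the claim.

The intervals $I$ do not overlap, and there are at most $N$ of them. The scales in case (i) sum to at most $2T$. In case (ii), the function $|\gamma_i^{(l)}|^{1/(m_i-l)}$ varies on $I$ by at least $(1-2^{-1/m})\sigma$. By Lemma II.3, these scales sum to at most $CT$. In case (iii) we have $m_i\le\lambda_k$, so by (2) the scales sum to at most $CN^{1-1/\lambda_k}T$. ∎

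*Proof of the upper bound in Theorem III.2.* Slow the generator down by a constant factor so that its effort is at most $\alpha$. Choose $\sigma_0\in(0,1]$ so that its manoeuvres last at most $T_0$ on lists of diameter at most $\sigma_0$. Split the mission greedily into maximal consecutive blocks of diameter at most $\sigma_0$. The preview suffices to tell which visible waypoints belong to the current block.

Within a block, track the generator by Lemma II.1. Between blocks, use a transfer from (A2). In addition, suppose that a manoeuvre ends more than $T_0$ after the last transfer, or after the start if there has been none. Then transfer into a parked state at the current waypoint. Tracking thus never lasts longer than $2T_0$ without a transfer, so Lemma II.1 and (A2) always apply. The resulting controller is safe and has preview $k$.

Let $T>V(\pi)$. Some safe trajectory completes $\pi$ within time $T$. Its output, slowed down by the factor $M$, is a curve $\gamma$ as in Proposition III.5.

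Each block except the last, together with the next waypoint, has diameter greater than $\sigma_0$. The trajectory needs time at least $\sigma_0^m/M$ to visit these points. So there are at most $CT$ such blocks. The last block has diameter at most $MT$. By Proposition III.5, the total tracking time is at most $CN^{1-1/\lambda_k}T$.

The number of transfers is at most $CT$ plus the tracking time divided by $T_0$, and each takes at most $T_1$. Letting $T$ decrease to $V(\pi)$ completes the proof. ∎

### C. Missions that defeat every controller

*Proof of the lower bound in Theorem III.2.* Put $\lambda=\lambda_k$. Since $R_k(N)\ge1$, we may assume that $\lambda\ge2$ and that $N/k$ is large. By the definition of $\lambda_k$ there are two distinct outputs, $x$ of relative degree $\lambda$ and $z$ of relative degree $\ell$, such that

$$\text{(I)}\quad\ell>k\qquad\text{or}\qquad\text{(II)}\quad\ell\ge\lambda+2.$$

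We construct missions made of $n$ small groups of waypoints, each of which forces $x$ almost to stop.

**The missions.** Put $h=1/(n+1)$. A number $\rho>0$, much smaller than $h$, is chosen later. Start from the path $(x,z)=(t,0)$, $0\le t\le1$, with the other outputs constant. For $1\le j\le n$, add the perturbation $(X_\theta,Z_\theta)(t-jh)$ with a parameter $\theta=\theta_j\in[0,1]$. Call the resulting path $\Gamma$.

Let $\chi$ be smooth, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/3,1/3)$. In the following definitions, $t$ and $x$ are measured from $jh$.

In case (I), put

$$X_\theta=0,\qquad Z_\theta(t)=\theta h\,\chi(t/h)\prod_{l=0}^{\ell-2}(t-l\rho).$$

The group consists of the points of the path at $t=0,\rho,\dots,(\ell-1)\rho$. All have $z=0$ except the last, which has $z=\theta h(\ell-1)!\,\rho^{\ell-1}$.

In case (II), put $a=h^{\ell-2}$, $\zeta=\theta\rho^{\lambda+1}$ and

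$$X_\theta(t)=\chi\Big(\frac{t+\rho}{\rho}\Big)\Big(|t|-\sqrt{t^2-\zeta}\Big),\qquad Z_\theta(t)=a\,\chi(t/h)\,(\zeta-t^2),$$

where $X_\theta$ is zero outside the support of its cutoff. Its $l$th derivative is $O(\zeta/\rho^{l+1})$, which is bounded for $l\le\lambda$. Near $t=-\rho$ the path satisfies $x=-\sqrt{t^2-\zeta}$. It therefore lies on the parabola $z=-ax^2$, whatever the value of $\theta$. The group consists of $k$ fixed points of this parabola with increasing $x\in[-\rho,-0.9\rho]$, followed by the two points

$$\big(-\rho^\ell,\;a(\zeta-\rho^{2\ell})\big),\qquad\big(\rho^\ell,\;a(\zeta-\rho^{2\ell})\big).$$

In both cases the first $k$ points of a group do not depend on $\theta$. For small $\rho$, the derivatives of each component of $\Gamma$, up to its relative degree, are bounded independently of $n$, $k$, $\rho$ and the parameters.

Take an interior point $p_0$ of $P$, an initial state in $E_{p_0}$ and a small constant $b>0$. The curve $p_0+b\,\Gamma((t/T_0)^m)$, $0\le t\le T_0$, stays in $P$, starts at rest and has effort at most $\alpha$. The waypoints of the mission are the images of the groups under $y\mapsto p_0+by$. By Lemma II.1, all these missions satisfy

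$$V(\pi)\le T_0. \tag{7}$$

We keep the coordinates of $\Gamma$ below, and enlarge $M$ by the fixed factor $1/b$.

**Forcing a near-stop.** Fix $v>0$. We claim that the following holds for all sufficiently small $\rho$. Let $t_0$ be the time at which the first point of a group is reached. Whatever the state at $t_0$, there is $\theta$ such that every safe continuation that completes the group has $|\dot x|\le v$ at some time in between.

Suppose instead that a continuation has $|\dot x|>v$ throughout. Then $x$ increases, and the group is completed within time $m\rho/v$. We show that this confines $\theta$ to a set of measure $O(\rho)$ determined by the state at $t_0$. Here the implied constants may depend on $n$ and $v$, but not on $\rho$ or the state.

In case (I), the points are reached at times $t_0+l\rho/\dot x(t_0)+O(\rho^2)$. Compute the divided difference of $z$ at these $\ell$ times, once from (1) and once from the data. This gives

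$$\frac{z^{(\ell-1)}(t_0)}{(\ell-1)!}+O(\rho)=\theta\,h\,\dot x(t_0)^{\ell-1}\,(1+O(\rho)).$$

So $\theta$ is determined up to $O(\rho)$.

In case (II), let $Q$ be the Taylor polynomial of $z$ at $t_0$ of degree $\ell-1$. It is determined by the state. The last two points have the same height and are reached within time $2\rho^\ell/v$ of each other. By Rolle's theorem, $\dot z(t_*)=0$ at a time $t_*$ between them. Therefore

$$|Q'(t_*)|=O(\rho^{\ell-1}),\qquad Q(t_*)=a\,\theta\rho^{\lambda+1}+O(\rho^\ell).$$

The times in $[t_0,t_0+m\rho/v]$ that satisfy the first bound form at most $\ell$ intervals. The polynomial $Q$ maps each of them to an interval of length $O(\rho^\ell)$. Hence $\theta$ lies in a set of measure $O(\rho^{\ell-\lambda-1})$, which is $O(\rho)$ because $\ell\ge\lambda+2$. This proves the claim.

**The time lost.** Let $\mu$ have preview $k$. We may assume that its performance is finite on all our missions. Choose $\theta_1,\dots,\theta_n$ in turn. Follow a closed-loop trajectory until it reaches the first point of group $j$, and then choose $\theta_j$ by the claim. By Definition III.1, the trajectory so far is also a closed-loop trajectory for this choice.

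We obtain a mission and a trajectory with times $\tau_1<\dots<\tau_n$, one during each group, at which $|\dot x|\le v$. Between $\tau_j$ and $\tau_{j+1}$ the trajectory visits points of two different groups. So $x$ varies by at least $h/2$ there, and $\tau_{j+1}-\tau_j\ge h/(2M)$.

Let $\Theta=\tau_{j+\lambda-1}-\tau_j$, and suppose that $\Theta\le1$. Interpolating $\dot x$ at $\tau_j,\dots,\tau_{j+\lambda-2}$ gives

$$|\dot x|\le M\Theta^{\lambda-1}+\lambda v\,(2M/h)^{\lambda-2}\quad\text{on }[\tau_j,\tau_{j+\lambda-1}].$$

We choose $v$, before $\rho$, so that the last term is at most $h/4$. Integration gives $h/2\le M\Theta^\lambda+h/4$. Hence $\Theta\ge(h/(4M))^{1/\lambda}$, and this also holds if $\Theta>1$.

Summing over $\lfloor(n-1)/(\lambda-1)\rfloor$ non-overlapping intervals yields $L(\pi,\mu)\ge c\,n^{1-1/\lambda}$. Taking $n=\lfloor N/\max\{m,k+2\}\rfloor$ and using (7) completes the proof. ∎

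## IV. Examples

### A. Rigid manipulator among obstacles

Consider a fully actuated manipulator with $d\ge2$ joints and continuous coefficients,

$$\ddot y=\mathcal M(y)^{-1}\big(u-\mathcal C(y,\dot y)\dot y-\mathcal G(y)\big)+w,\qquad|w|\le\omega.$$

Let $P$ be a compact connected set of joint positions with non-empty interior. Assume that the rest states over $P$ lie in the interior of $K$. Assume also that $\mathcal G(p)+\mathcal M(p)[-\omega,\omega]^d$ lies in the interior of $U$ for all $p\in P$.

Then (A1) holds by compactness, and (A2) follows from the remark after Lemma II.1. All relative degrees equal $2$, so

$$R_1(N)=\Theta(\sqrt N),\qquad R_2(N)=\Theta(1).$$

In the worst case, no controller that treats one phase at a time improves on stopping at every waypoint by more than a constant factor. Knowing two phases is, up to a constant factor, as good as knowing all of them.

### B. Gantry with different drives

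Consider two independent axes with $|u|\le1$ and $|w|\le1/2$. In normalized units, each axis has one of three models:

- a rigid drive, $\ddot y=u+w$;
- a drive with first-order lag, $y^{(3)}=-\ddot y+u+w$;
- an elastic transmission, $y^{(4)}=-\ddot y+u+w$.

Let $P$ be a closed rectangle whose rest states lie in the interior of $K$. Then (A1) and (A2) hold. Theorem III.2 gives the following orders of $R_k(N)$.

| $(m_1,m_2)$ | $k=1$ | $k=2$ | $k=3$ | fixed $k\ge4$ |
|---|---|---|---|---|
| $(2,2)$ | $N^{1/2}$ | $1$ | $1$ | $1$ |
| $(3,2)$ | $N^{2/3}$ | $N^{1/2}$ | $1$ | $1$ |
| $(4,2)$ | $N^{3/4}$ | $N^{1/2}$ | $N^{1/2}$ | $N^{1/2}$ |
| $(4,3)$ | $N^{3/4}$ | $N^{3/4}$ | $N^{2/3}$ | $1$ |
| $(4,4)$ | $N^{3/4}$ | $N^{3/4}$ | $N^{3/4}$ | $1$ |

Case (II) of the proof explains the row $(4,2)$. At distance $\rho$ from a turning point of the elastic axis, the visible waypoints leave its height uncertain by an amount of order $\rho^3$. Without slowing down, the plant can change that height only by an amount of order $\rho^4$.

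## V. Conclusions and Outlook

For minimum-time waypoint missions on plants (3) satisfying (A1) and (A2), we have determined the growth rate of the price of every fixed preview. The relative degrees alone decide whether finitely many phases give a bounded ratio, and if so, how many.

The result has several limits. The constants are not optimized, and the controller uses exact state measurements and continuous-time feedback. Waypoints are points, and consecutive ones must differ, since repeating a target would block any finite preview. The forward-driving car and the fixed-wing aircraft of [1] do not satisfy (A1).

It remains open which notion of preview is appropriate for target regions of positive size, and what replaces Theorem III.2 for plants that cannot hover. We also do not know whether the rule of [4], which always solves the next two phases optimally, has a bounded ratio on mechanical systems. Theorem III.2 shows that the information it uses is sufficient.

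## References

[1] A. Weber and A. Knoll, "Approximately optimal controllers for quantitative two-phase reach-avoid problems on nonlinear systems," *Proc. IEEE Conf. Decision and Control*, 2020. arXiv:2006.03862.

[2] G. Reissig and M. Rungger, "Symbolic optimal control," *IEEE Trans. Automat. Control*, vol. 64, no. 6, 2019.

[3] D. Hirsch, W. Sharpless and S. Herbert, "Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability," arXiv:2608.27654, 2026.

[4] A. Weber and A. Knoll, "On the solution of the travelling salesman problem for nonlinear salesman dynamics using symbolic optimal control," *Proc. European Control Conf.*, 2021. arXiv:2103.00260.

[5] A. Weber, F. Fiege and A. Knoll, "Vehicle mission guidance by symbolic optimal control," arXiv:2205.14085, 2022.

[6] P. Foehn, A. Romero and D. Scaramuzza, "Time-optimal planning for quadrotor waypoint flight," *Science Robotics*, vol. 6, no. 56, 2021.

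[7] M. Toussaint et al., "Sequence-of-constraints MPC: Reactive timing-optimal control of sequential manipulation," arXiv:2203.05390, 2022.

[8] K. Savla, F. Bullo and E. Frazzoli, "Traveling salesperson problems for a double integrator," *IEEE Trans. Automat. Control*, vol. 54, no. 4, 2009.

[9] Y. Lin, G. Goel and A. Wierman, "Online optimization with predictions and non-convex losses," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, no. 1, 2020.

[10] G. Shi, Y. Lin, S.-J. Chung, Y. Yue and A. Wierman, "Online optimization with memory and competitive control," *Advances in Neural Information Processing Systems*, 2020.

[11] J. Favard, "Sur l'interpolation," *J. Math. Pures Appl.*, vol. 19, 1940.

[12] C. de Boor, "How small can one make the derivatives of an interpolating function?" *J. Approx. Theory*, vol. 13, 1975.

[13] M. Ghisi and M. Gobbino, "Higher order Glaeser inequalities and optimal regularity of roots of real functions," *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, vol. 12, 2013.

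[14] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[15] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

[16] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
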